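# Learning the Optimal Blend of Many Proxy Metrics from a Few Large Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy metrics allow launches to be decided with smaller A/B tests, but the rule that blends them with the north star must first be learned from past tests. I determine how much traffic this takes and how it should be divided, without assuming Gaussian treatment effects or a linear blend. Call the traffic of one future experiment a block. Suppose that there are $m$ proxies, that the north star needs $s$ blocks to reach a signal-to-noise ratio of one, and that treatment effects lie in $D$ cells, each a few standard errors wide. With $N$ blocks, the minimax regret over all adaptive designs is of order $D(m+s)/N$ once this quantity is below $1/s$. I also find its order at every smaller budget. A closed-form rule with no tuning parameters attains it. If instead every past experiment has $t\ge2$ blocks, the minimax regret for large $N$ is of order $D(t+s)\,(t/(t-1))^m/N$. The cost of many proxies is therefore exponential when past experiments are small, and linear when they are about $m$ times larger than future ones.

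## 1 Introduction

Experimenters turn to proxy metrics when the *north star*, the metric they actually care about, moves too little to be measured in an ordinary A/B test. Chou [5] studies the case in which both are observed. Assuming Gaussian treatment effects, he derives the linear blend that maximizes north star returns, estimates its weights from past experiments, and argues that a program with good proxies should run smaller and more experiments.

The last two steps interact, because today's small experiments become the archive from which tomorrow's blend is learned. Platforms also track many candidate proxies, and treatment effects are often far from Gaussian [2], so the best launch rule need not be linear. Three questions follow:

1. How much past traffic is needed to learn the best launch rule?
2. How much of it could be saved by knowing that this rule is linear?
3. Should the traffic go to many small experiments or a few large ones?

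In this paper, I answer these questions in the minimax sense, up to absolute constants. Call the traffic of one future experiment a *block*. Let $\widetilde X_i=(\widetilde P_i,\widetilde Y_i)$ be the standardized proxy and north star estimates from $K$ past experiments of $t$ blocks each. I consider the rule that launches a new treatment with estimates $x=(p,y)$ when

$$
\sum_{i=1}^K (t\widetilde Y_i-y)\,\exp\Big(-\frac{t\,|x-\widetilde X_i|^2}{2(t-1)}\Big)>0. \tag{1}
$$

This rule maximizes cross-validated returns over *all* launch rules, with no penalty, so one might expect it to overfit. Theorem 1 bounds its regret under every distribution of effects with $\mathbb E|Y|<\infty$. The bound has no explicit dependence on the number $m$ of proxies once $t>m$.

Theorem 2 answers the first two questions. With $t=m+1$, rule (1) is rate-optimal at every budget, among all methods and all adaptive designs. The traffic needed is proportional to $m+s$, where $s$ measures the insensitivity of the north star. If the effects span only a few standard errors, knowing that the best rule is linear saves at most a constant factor.

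Theorem 3 answers the third. When past experiments have size $t$, the factor $m+s$ becomes, for large budgets,

$$
(t+s)\Big(\frac t{t-1}\Big)^m .
$$

This is exponential in $m/t$, and no estimator avoids it. A program that decides with small experiments learns most efficiently from large ones.

## 2 Related Literature

This paper builds on research that learns proxies from past experiments [3, 5, 14] and on the return-aware view of experimentation [2, 13]. The estimate of returns behind (1) is not new. It is the cross-validation estimator of Chou et al. [6], with a single block used for the decision and the random split averaged out. Chen et al. [4] perform the same averaging for scalar thresholds, and Ignatiadis et al. [9] also use held-out replicates as labels. My contribution is to show when this estimate can be maximized without restriction, and that doing so is then optimal.

The closest regret bounds come from empirical Bayes. Chen et al. [4] compete with a prespecified class of rules. For bounded priors, You [16] obtains regret $K^{-1/2+\epsilon}$ from $K$ past studies, and $K^{-1+\epsilon}$ under further smoothness and second-order conditions. There the dimension is fixed and the past studies are given. The multivariate rates of Saha and Guntuboyina [12] carry logarithms whose exponent grows with the dimension. To my knowledge, the sharp joint dependence on dimension and experiment size has not been determined before.

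Goldfeld et al. [8] prove a dimension-free $\chi^2$ bound for Gaussian-smoothed empirical measures. Their setting corresponds to $t=\infty$, and Lemma 1 extends their calculation to noisy observations. My fast rate combines monotone likelihood ratios [10] with a margin argument [1]. Daras et al. [7] show that noisy samples are poor substitutes for clean ones when learning finite Gaussian mixtures. Other tradeoffs between precision and sample size appear in [11, 17].

## 3 Methodology

### 3.1 Framework and Notation

Treatments have true effects $X=(P,Y)\in\mathbb R^m\times\mathbb R$, with $m\ge1$, drawn independently from an unknown prior $G$ with $\mathbb E|Y|<\infty$. As in [5], a future experiment yields a Gaussian estimate $\widehat X$ with positive-definite sampling covariance, which I treat as known.

Divide the north star by its standard error. Replace the proxies by their residuals from the within-experiment regression on the north star, and whiten these. After this invertible change of coordinates,

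$$\widehat X\mid X\sim\mathcal N(X,I).$$

An experiment of size $t$ consists of $t$ independent such blocks. Their mean $\widetilde X\sim\mathcal N(X,I/t)$ is sufficient.

A *launch rule* is a measurable function $f:\mathbb R^{m+1}\to[0,1]$. Let $\phi$ be the standard normal density in any dimension. The returns of $f$ are

$$
R(f)=\mathbb E[Yf(\widehat X)]=\int fh,\qquad h(x):=\mathbb E[Y\phi(x-X)].
$$

The optimal rule launches when $h>0$, and the regret of $f$ is

$$
\operatorname{Reg}(f)=\int |h|\,\big|f-\mathbf 1\{h>0\}\big|\le \mathbb E|Y|. \tag{2}
$$

This benchmark earns at least as much as any linear blend with any significance threshold.

A *cell* is a Borel subset of $\mathbb R^{m+1}$ of diameter at most 3. For $s\ge1$, let $\mathcal G(m,s,D)$ be the set of priors concentrated on at most $D$ disjoint cells, in each of which

$$\tfrac1{2s}\le\mathbb E[Y^2\mid\text{cell}]\le\tfrac1s .$$

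The cells are unknown, and the prior is otherwise arbitrary. For example, one mechanism whose effects range over $L$ standard errors, plus any variation of norm at most one across all metrics, occupies $\lceil L\rceil$ cells. I write $b:=s^{-1/2}$.

A *design* spends at most $N$ blocks, one at a time. Each block starts a new experiment or extends an earlier one, and this choice may depend on all previous data. The experimenter then outputs a launch rule. Let $\mathcal R(N)$ be the infimum, over designs and methods, of the worst-case expected regret on $\mathcal G(m,s,D)$. For $N$ a multiple of $t$, let $\mathcal R_t(N)$ be the same quantity when the design is $N/t$ experiments of size $t$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 3.2 Estimation From Past Experiments

Let $t\ge2$ and $\delta=1/t$, and let $k$ be the density of $\mathcal N(0,(1-\delta)I)$. Given $\widetilde X$, the first block of an experiment has density $k(x-\widetilde X)$. If that block equals $x=(p,y)$, the other blocks estimate the north star effect as $(\widetilde Y-\delta y)/(1-\delta)$. This motivates

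$$
\psi(x;\widetilde X):=\frac{\widetilde Y-\delta y}{1-\delta}\,k(x-\widetilde X),\qquad
\hat h(x):=\frac1K\sum_{i=1}^K\psi(x;\widetilde X_i).
$$

The cross-validated returns of $f$ are $\int f\hat h$. Their maximizer $\hat f=\mathbf 1\{\hat h>0\}$ is rule (1). Its variance is governed by

$$\Lambda_t:=\Big(\frac t{t-1}\Big)^m .$$

**Lemma 1.** *Fix $X$ and a point $\bar x=(\bar p,\bar y)$ with $|X-\bar x|\le3$. Taking expectations over $\widetilde X$,*

$$
\mathbb E\psi(x)=Y\phi(x-X),\qquad \mathbb E\!\int|\psi|\le\sqrt{Y^2+2\delta}, \tag{3}
$$

$$
\mathbb E\!\int\frac{\psi^2}{\phi(x-\bar x)}\,dx\le C\Lambda_t(Y^2+\delta), \tag{4}
$$

$$
\mathbb E\!\int\frac{(1+|y|)\psi^2+(\partial_y\psi)^2}{\phi(x-\bar x)}\,e^{|y-\bar y|}\,dx\le C\Lambda_t(1+|Y|)(Y^2+\delta). \tag{5}
$$

The proof is in Appendix A.

**Theorem 1.** *Let $G$ be any prior with $\mathbb E|Y|<\infty$. Take any countable family of disjoint cells $C_j$ whose probabilities $\pi_j>0$ sum to one. Put $\sigma_j^2=\mathbb E[Y^2\mid C_j]$ and $v_j^2=\sigma_j^2+\delta$. Then*

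$$
\mathbb E\operatorname{Reg}(\hat f)\le C\sum_j\min\Big\{\pi_jv_j,\ \ v_j\sqrt{\frac{\Lambda_t\pi_j}K},\ \ (1+\sigma_j)\frac{v_j^2}{\sigma_j^2}\,\frac{\Lambda_t}K\Big\}.
$$

*The same bound without the third entry holds for $\mathbb E\|\hat h-h\|_1$.*

*Proof.* Let $\varepsilon_j$ be $K^{-1}\sum_i\psi(\cdot\,;\widetilde X_i)\mathbf 1\{X_i\in C_j\}$ minus its mean. By (3), $\hat h-h=\sum_j\varepsilon_j$ and $\mathbb E\|\varepsilon_j\|_1\le C\pi_jv_j$. For any $\bar x\in C_j$, Cauchy–Schwarz and (4) also give

$$
\mathbb E\|\varepsilon_j\|_1\le\Big(\mathbb E\!\int\frac{\varepsilon_j^2}{\phi(x-\bar x)}\,dx\Big)^{1/2}\le Cv_j\sqrt{\Lambda_t\pi_j/K}.
$$

This proves the $L^1$ bound.

Let $F$ index the cells for which the third entry is smallest. That entry is at least $1/K$, while $\sum_j\pi_jv_j\le\mathbb E|Y|+4$, so $F$ is finite. Put $\varepsilon=\sum_{j\in F}\varepsilon_j$. A wrong decision requires $|h|\le|\hat h-h|$, so

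$$
\operatorname{Reg}(\hat f)\le2\sum_{j\notin F}\|\varepsilon_j\|_1+\int|h|\,\mathbf 1\{|h|\le2|\varepsilon|\}. \tag{6}
$$

It remains to bound the last integral when $F$ is nonempty.

Let $q(x)=\mathbb E[Y^2\phi(x-X)]$. For fixed $p$, the function

$$H(y)=h(p,y)/\phi(y)=\mathbb E\big[Y\phi(p-P)e^{yY-Y^2/2}\big]$$

is increasing, with $H'=q/\phi(y)$. Split each interval $[n,n+1]$, $n\in\mathbb Z$, into $|n|+1$ equal pieces. On each piece $I$, $\phi$ varies by a factor of at most $e$, and $1\le1/|I|\le|y|+2$.

Write $|h|=|H|H'\phi(y)^2/q$ and change variables from $y$ to $H$. This gives

$$
\int_I|h|\,\mathbf 1\{|h|\le2|\varepsilon|\}\,dy
\le C\,\frac{\sup_I\varepsilon^2}{\inf_Iq}
\le\frac C{\inf_Iq}\int_I\big[(1+|y|)\varepsilon^2+(\partial_y\varepsilon)^2\big]dy, \tag{7}
$$

where the second step uses $\sup_I\varepsilon^2\le|I|^{-1}\int_I\varepsilon^2+2\int_I|\varepsilon\,\partial_y\varepsilon|$.

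Since experiments are independent,

$$\mathbb E\varepsilon^2\le K^{-1}\sum_{j\in F}\mathbb E[\psi^2\mathbf 1\{X\in C_j\}],$$

and likewise for $\partial_y\varepsilon$. In the $j$th summand, I bound $q$ from below using cell $j$ alone. Let $\bar x_j=\mathbb E[Y^2X\mid C_j]/\sigma_j^2$, which is within distance 3 of every point of $C_j$. Jensen's inequality under the $Y^2$-weighted law on $C_j$ gives $q(x)\ge e^{-9/2}\pi_j\sigma_j^2\phi(x-\bar x_j)$. Hence, for every $y\in I$,

$$\inf_Iq\ge c\,\pi_j\sigma_j^2\,\phi(x-\bar x_j)\,e^{-|y-\bar y_j|}.$$

Take expectations in (7), sum over $I$, integrate over $p$, and apply (5). The last integral in (6) has expectation at most

$$
\frac{C\Lambda_t}K\sum_{j\in F}\frac{\mathbb E[(1+|Y|)(Y^2+\delta)\mid C_j]}{\sigma_j^2}.
$$

Since $|Y|\le\sigma_j+3$ on $C_j$, the claim follows. ∎

Note that $\Lambda_t\le e$ when $t\ge m+1$. The regret then depends on how many cells the effects occupy, whatever the number of metrics recording them. The rule does not use the cells, so the bound holds for the best choice of them. By dominated convergence, regret tends to zero as $K\to\infty$ under every prior with $\mathbb E|Y|<\infty$, including fat-tailed ones.

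### 3.3 The Traffic Needed to Learn a Blend

Define $\rho(\kappa):=\min\{b,\ b\sqrt\kappa,\ \kappa\}$.

**Theorem 2.** *For all $m,s,D,N\ge1$,*

$$\mathcal R(N)\asymp\rho\Big(\frac{D(m+s)}N\Big).$$

*For $N>m$, rule (1) attains this rate with experiments of size $m+1$.*

All my lower bounds use the following version of Assouad's method [15]. Take priors $G_\theta$ with $|P|\le1$ and $Y=\pm b$, indexed by $\theta\in\Theta\subseteq\{\pm1\}^J$ for a finite set $J$. Their *separation* is

$$
\operatorname{sep}(\theta,\theta'):=\int\min(|h_\theta|,|h_{\theta'}|)\,\mathbf 1\{h_\theta h_{\theta'}<0\}.
$$

In the *labelled problem*, each treatment has an observed type $j$, uniform on $\{1,\dots,D\}$, and its effects are drawn from $G_{\theta^j}$. Let $\mathrm{KL}_{j,i}$ be the Kullback–Leibler divergence between the laws of the past data before and after flipping bit $i$ of $\theta^j$. Set it to zero if the flip leaves $\Theta$.

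**Lemma 2.** *Allow either all designs with $N$ blocks or one preset list of sizes. Suppose that:*

1. *$|\Theta|\ge\frac78\,2^{|J|}$;*
2. *$\operatorname{sep}(\theta,\theta')\ge\sum_iw_i\mathbf 1\{\theta_i\ne\theta_i'\}$ on $\Theta$, where $w_i\ge0$;*
3. *$\sum_j\mathrm{KL}_{j,i}\le D/8$ for every $i$, every $(\theta^1,\dots,\theta^D)$, and every allowed design in the labelled problem.*

*Then the minimax regret on $\mathcal G(m,s,D)$ is at least $\frac18\sum_iw_i$.*

The proof is in Appendix B.

*Proof of Theorem 2.* Apply Theorem 1 with the second entry for all cells, using $\sum_j\sqrt{\pi_j}\le\sqrt D$, and again with the third. Together with (2), this gives

$$
\mathbb E\operatorname{Reg}(\hat f)\le C\rho\Big(\frac{D(t+s)\Lambda_t}{Kt}\Big)\quad\text{on }\mathcal G(m,s,D). \tag{8}
$$

If $N>m$, take $t=m+1$ and $K=\lfloor N/t\rfloor$. If $N\le m$, the claimed rate is $b$, and (2) suffices.

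Since $\rho$ is subadditive, it is enough to prove the lower bounds $c\rho(Dm/N)$ and $c\rho(Ds/N)$.

*Many proxies.* For $0<a\le1$ and $\theta\in\{\pm1\}^m$, let $X=\xi\nu_\theta$, where $\xi$ is a fair sign and $\nu_\theta=(a\theta/\sqrt m,\ b)$. Writing $|\nu|^2=a^2+b^2\le2$,

$$h_\theta(x)=b\,\phi(x)\,e^{-|\nu|^2/2}\sinh(\nu_\theta\cdot x).$$

Use $|\sinh u|\ge|u|$ and $\min(|u|,|u'|)\mathbf 1\{uu'<0\}=\frac12(|u|+|u'|-|u+u'|)$. Then

$$
\operatorname{sep}(\theta,\theta')\ge\frac be\cdot\frac{2|\nu|-|\nu_\theta+\nu_{\theta'}|}{\sqrt{2\pi}}\ge c\,b\,\frac{|\nu_\theta-\nu_{\theta'}|^2}{|\nu|}.
$$

So equal weights with $\sum_iw_i\ge c\min(ab,a^2)$ satisfy condition 2.

Adding each treatment's $\xi$ to the data can only increase the divergence. Each block of type $j$ then contributes $2a^2/m$ to $\mathrm{KL}_{j,i}$, and other blocks contribute nothing. By the chain rule, $\sum_j\mathrm{KL}_{j,i}\le2a^2N/m$ under any design. Taking $a^2=\min\{1,Dm/(16N)\}$ gives the first bound.

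*An insensitive north star.* Let $P=0$ and $Y=b\xi$, where the sign $\xi$ has mean $a\theta$, with $\theta=\pm1$ and $a\le\frac12$. Now

$$h_\theta(x)=b\,\phi(x)\,e^{-b^2/2}\cosh(by)\,[\tanh(by)+a\theta],$$

so the separation is at least $cb\int\phi(y)(a-b|y|)_+\,dy\ge c\min(ab,a^2)$.

Given the past, the north star coordinate of an experiment's next block has density $\phi(y)e^{-b^2/2}[\cosh(by)+\mu_\theta\sinh(by)]$. Here $\mu_\theta=\tanh(\operatorname{artanh}(a\theta)+bS)$, and $S$ is the sum of that experiment's earlier north star observations. Since $|\mu_+-\mu_-|\le3a$, the $\chi^2$ divergence between the two densities is at most

$$9a^2\int\phi(y)\sinh^2(by)\,e^{b|y|}\,dy\le Ca^2b^2.$$

The chain rule gives $\sum_j\mathrm{KL}_{j,1}\le Ca^2N/s$. Taking $a^2=\min\{\frac14,\ cDs/N\}$ gives the second bound. ∎

In words, regret stays of order $b$ until the archive holds about $D(m+s)$ blocks. It then falls as $N^{-1/2}$, and as $1/N$ once it drops below $1/s$. In both families above, the optimal rule is a linear blend. For $D=1$, learning an arbitrary rule therefore costs only a constant factor more than learning a linear one.

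### 3.4 Choosing the Size of Past Experiments

Theorem 2 uses large experiments. I now show that this is necessary, and that the factor $\Lambda_t$ applies to every method.

**Theorem 3.** *For all $m,s,D\ge1$ and integers $t\ge2$, there is an $N_0$, depending on these quantities, such that for $N\ge N_0$,*

$$\mathcal R_t(N)\asymp\frac{D(t+s)}N\Big(\frac t{t-1}\Big)^m.$$

*The constants are absolute, and the upper bound holds for every $N$.*

The hard priors make the north star depend on interactions among proxies. Fix a law for $P$ with $|P|\le1$, bounded functions $g_\alpha$, and amplitudes $\eta_\alpha$. Let $Y=b\xi$ for a sign $\xi$ with

$$
\mathbb E[\xi\mid P]=g_\theta(P):=\sum_\alpha\eta_\alpha\theta_\alpha g_\alpha(P),\qquad
\Theta:=\{\theta:\ \sup|g_\theta|\le b/2\}.
$$

Let $W_t(g):=\mathbb E\big[\mathbb E[g(P)\mid\widetilde P]^2\big]$, where $\widetilde P$ comes from an experiment of size $t$.

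**Lemma 3.** *For $\theta,\theta'\in\Theta$, $\operatorname{sep}(\theta,\theta')\ge c\,W_1(g_\theta-g_{\theta'})$. If they differ only in bit $\alpha$, the divergence between the laws of one experiment of size $t$ is at most $8\eta_\alpha^2\min(1,t/s)\,W_t(g_\alpha)$.*

The proof is in Appendix C.

*Proof of Theorem 3.* The upper bound is (8). For the lower bound, note that $\sum_{\alpha\in\mathbb N_0^m}t^{-|\alpha|}=\Lambda_t$, where $|\alpha|=\sum_i\alpha_i$. Choose $\ell$ so that the sum over $J=\{0,\dots,\ell\}^m$ is at least $\Lambda_t/2$.

Let $P_i=\lambda\zeta_i$, with $\zeta_i$ independent and uniform on $[-1,1]$ and $\lambda\le m^{-1/2}$. Let $g_\alpha=\prod_iL_{\alpha_i}(\zeta_i)$, where $L_j$ is the Legendre polynomial of degree $j$.

Consider one coordinate, with $\beta=\lambda\sqrt t$ and $z=\sqrt t\,\widetilde P_i$. The Hermite generating function gives

$$
n_j(z):=\mathbb E\big[L_j(\zeta)e^{\beta\zeta z-\beta^2\zeta^2/2}\big]=\sum_{l\ge j}\frac{\beta^l}{l!}\,\mathbb E[L_j(\zeta)\zeta^l]\,\mathrm{He}_l(z).
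$$

The density of $z$ is $\phi n_0$, and $\mathbb E[L_j(\zeta)\mid z]=n_j/n_0$. As $\beta\to0$, we have $n_j/\beta^j\to c_j\mathrm{He}_j$ in $L^2(\phi)$, where $c_j\ne0$ depends only on $j$. Also $n_0\to1$ pointwise, and $n_0\ge e^{-\beta^2/2}$ by Jensen's inequality. Therefore

$$\beta^{-j-l}\int\frac{n_jn_l}{n_0}\,\phi\ \longrightarrow\ c_j^2\,j!\,\mathbf 1\{j=l\}.$$

These inner products multiply across coordinates. Applying the limit at sizes $1$ and $t$, I can fix $\lambda$ so small that, for all coefficients $u_\alpha$ and all $\alpha\in J$,

$$
W_1\Big(\sum_\alpha u_\alpha g_\alpha\Big)\ge\tfrac12\sum_\alpha u_\alpha^2W_1(g_\alpha),\qquad
W_1(g_\alpha)\ge\tfrac12\,t^{-|\alpha|}\,W_t(g_\alpha).
$$

With $K=N/t$, set

$$\eta_\alpha^2=\frac D{64K\min(1,t/s)\,W_t(g_\alpha)}.$$

For large $N$, every sign vector lies in $\Theta$. Each experiment has type $j$ with probability $1/D$, so Lemma 3 gives $\mathrm{KL}_{j,\alpha}\le\frac18$. It also gives condition 2 of Lemma 2 with

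$$w_\alpha=c\,\eta_\alpha^2W_1(g_\alpha)\ge c\,\frac{D(t+s)}N\,t^{-|\alpha|}.$$

Summing over $\alpha$ completes the proof. ∎

Intuitively, an interaction among $d$ proxies is measured by a product of $d$ noisy estimates, so its variance falls like $t^{-d}$. Summing over all interactions gives $\Lambda_t$.

The full exponential penalty may require a very large budget. The next result, proved in Appendix D, gives penalties at explicit budgets and covers unequal sizes.

**Proposition 1.** *(a) For all $t\ge1$ and all $N$,*

$$\mathcal R_t(N)\ge c\min\Big\{\frac1s,\ \frac{Dms}{tN}\Big\}.$$

*For $D=1$, this holds even if the optimal rule is known to be linear.*

*(b) Fix sizes $t_1,\dots,t_K$ and an integer $1\le d\le m$. Put $I_d=\sum_k\min(1,t_k/s)\min(1,t_k/m)^d$. The minimax regret under this design is at least*

$$c\,m^{-d}\min\Big\{\binom md\frac D{I_d},\ \frac1{ms}\Big\}.$$

By (a), an archive of one-block experiments needs traffic proportional to at least $ms$ to reach any regret below $c/s$. The best design needs traffic proportional to $m+s$.

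By (b), if all experiments have size $t\le m$ and $N\ge Ds(m+s)m^{2d+1}$, then

$$\mathcal R_t(N)\ge c\Big(\frac m{dt}\Big)^d\,\frac{D(t+s)}N.$$

Polynomial budgets thus already show every polynomial penalty in $m/t$.

### 3.5 Implications for Experimentation Programs

The rate in Theorem 3 is minimized where $t(t-1)=m(t+s)$, that is, at

$$t^*=\tfrac12\Big(m+1+\sqrt{(m+1)^2+4ms}\Big).$$

Every size from $m+1$ to $m+s$ is optimal up to a constant. When $s\ge m+1$, this range includes the large, infrequent experiments in which the north star itself becomes measurable. For $m=50$ and $s=100$, the rate factor takes the following values.

| Size $t$ | 5 | 10 | 25 | 50 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $(t+s)\Lambda_t$ | $7.4\times10^6$ | $2.1\times10^4$ | 962 | 412 | 331 | 1156 |

Adaptivity does not rescue small experiments. A design that never exceeds size $t$ can be simulated from $N$ experiments of size $t$. Its worst-case regret is thus at least $\mathcal R_t(Nt)$, so it recovers at most a factor of order $t$ from the exponential penalty.

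Small experiments also add little when they are free. Suppose that $N$ blocks, split in any preset way, are supplemented by $Nm^{d-1}$ experiments of size one, where $1\le d\le m$. Then $I_d\le4N/(m+s)$. For $N\ge Ds(m+s)m^{d+1}$, Proposition 1(b) still gives regret at least $c\,d^{-d}D(m+s)/N$.

The same archive can guide the size of future experiments. At size $u\le1$, the function $h$ is replaced by its convolution with $\mathcal N(0,(1/u-1)I)$. Convolution does not increase $L^1$ distance. Applying it to $\hat h$ therefore estimates the returns of every rule, at every smaller size, to within $\|\hat h-h\|_1$.

Lastly, the $1/N$ rate is a benefit of blending. Call a rule *proxy-only* if it ignores $y$.

**Corollary 1.** *If both the experimenter and the benchmark are restricted to proxy-only rules, the minimax regret is of order $\min\{b,\ b\sqrt{D(m+s)/N}\}$ for all $N$.*

*Proof.* With $t=m+1$, the rule $\mathbf 1\{\int\hat h\,dy>0\}$ has regret at most $\|\hat h-h\|_1$. Theorem 1 and the trivial bound $b$ give the upper bound. Lemma 2 holds for proxy-only rules with $h$ replaced by $\int h\,dy$. In the two families of Theorem 2, the separations become at least $cb|\nu_\theta-\nu_{\theta'}|^2/a$ and $ab$. Hence $\sum_iw_i\ge cab$ in both, and the same choices of $a$ apply. ∎

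So the best blend is easier to learn than the best proxy-only rule, although it comes from a larger class.

## 4 Conclusion

I determine the traffic needed to learn how to blend proxy metrics with a north star, and the experiment sizes that use this traffic best. A closed-form rule is minimax rate-optimal when past experiments are about $m$ times larger than future ones. With much smaller past experiments, every method eventually pays an exponential price.

Three limitations suggest further work. First, I assume independent treatments from a stable prior and Gaussian sampling error with known covariance. Second, the optimality results are worst-case, and $D$ is large when many independent mechanisms each have strong effects. Structural assumptions may then help considerably. Third, I count past traffic as a cost and ignore the returns earned while it is collected. How a running program should interleave large and small experiments remains open.

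## Appendix A. Noise in Past Experiments Costs a Factor $\Lambda_t$

*Proof of Lemma 1.* Draw $\widetilde X\sim\mathcal N(X,\delta I)$, and then draw $x$ with density $k(x-\widetilde X)$. Put

$$U=\frac{\widetilde X-\delta x}{1-\delta}-X,\qquad V=\frac{x-\widetilde X}{1-\delta},$$

so that $x=X+U+V$. Computing covariances shows that $x\sim\mathcal N(X,I)$ and $U\sim\mathcal N(0,\frac\delta{1-\delta}I)$ are independent. Let $u,v$ be the last coordinates of $U,V$. Then

$$\psi=(Y+u)\,k,\qquad\partial_y\psi=-\Big[\frac\delta{1-\delta}+(Y+u)v\Big]k. \tag{9}$$

This gives (3).

Put $\mu=X-\bar x$. The joint density of $(U,V)$ is $\phi(U+V)$ times the density of $U$. Multiplying it by $k(x-\widetilde X)/\phi(x-\bar x)$ gives

$$(1-\delta)^{-(m+1)}\,e^{|\mu|^2/2+\mu\cdot(U+V)}$$

times the density of independent $\mathcal N(0,\frac\delta{1-\delta}I)$ and $\mathcal N(0,\frac1{1-\delta}I)$ vectors. This measure has total mass

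$$(1-\delta)^{-(m+1)}e^{|\mu|^2/(1-\delta)}\le C\Lambda_t.$$

After normalization, $U$ and $V$ are Gaussian with those covariances and with means $\delta\mu/(1-\delta)$ and $\mu/(1-\delta)$. Since $\delta\le\frac12$ and $|\mu|\le3$, the variables $u/\sqrt\delta$ and $v$ have bounded means and variances.

The left sides of (4) and (5) are integrals against this measure. Both bounds now follow from (9), $|y|\le|Y|+|u|+|v|$, and $|y-\bar y|\le3+|u|+|v|$. ∎

## Appendix B. Regret Adds Across Cells and Bits

*Proof of Lemma 2.* In the labelled problem, the experimenter outputs one rule $f_j$ for each type, and regret is averaged over types. By (2), the regrets of any rule under $\theta$ and $\theta'$ sum to at least $\operatorname{sep}(\theta,\theta')$. Let $\hat\theta^j\in\Theta$ minimize the regret of $f_j$. The true regret of $f_j$ is then at least

$$\tfrac12\sum_iw_i\mathbf 1\{\hat\theta^j_i\ne\theta^j_i\}.$$

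Draw the parameters uniformly from $\Theta^D$. A given flip stays in $\Theta^D$ with probability at least $6/7$. For each such pair, the two probabilities of getting that bit wrong sum to at least one minus the total variation distance. By Pinsker's and Jensen's inequalities, this distance averages at most $1/4$ over $j$. The average error probability for bit $i$ is therefore at least $\frac12(\frac67-\frac14)>\frac14$. This gives regret at least $\frac18\sum_iw_i$.

To remove the labels, shift the first proxy of type $j$ by $jL$. For large $L$, the resulting prior lies in $\mathcal G(m,s,D)$. Any method for the unlabelled problem yields a labelled method with the same returns, by shifting the data. As $L\to\infty$, the type can be read from the first proxy with vanishing error. The optimal returns thus converge to those of the labelled problem, uniformly over the finite set $\Theta^D$. ∎

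## Appendix C. Interactions Are Hard to See in Small Experiments

If a fair sign $\xi$ is observed as $\beta\xi+Z$, with $Z$ standard normal, its posterior mean $M$ satisfies

$$\mathbb EM^2=\mathbb E[M\xi]=\mathbb E\tanh(\beta^2+\beta Z)\le\min(1,\beta^2), \tag{10}$$

because $\tanh$ is odd and 1-Lipschitz.

*Proof of Lemma 3.* Let $\omega$ be the density of $\widehat P$, and let $\gamma_\theta(p)=\mathbb E[g_\theta(P)\mid\widehat P=p]$. Then $|\gamma_\theta|\le b/2$, and

$$h_\theta(p,y)=b\,e^{-b^2/2}\,\omega(p)\,\phi(y)\cosh(by)\,[\tanh(by)+\gamma_\theta(p)].$$

The signs of $h_\theta$ and $h_{\theta'}$ differ when $\tanh(by)$ lies between $-\gamma_\theta$ and $-\gamma_{\theta'}$, which forces $|y|\le1$. Substituting $z=\tanh(by)$, for which $dz\le b\,dy$, gives

$$\operatorname{sep}(\theta,\theta')\ge c\int\omega\,(\gamma_\theta-\gamma_{\theta'})^2=c\,W_1(g_\theta-g_{\theta'}).$$

Let $Q$ be the law under which $\xi$ is fair and independent of $P$. The density of $\widetilde X$ under $\theta$, relative to $Q$, is

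$$1+\mathbb E_Q[\xi\mid\widetilde Y]\;\mathbb E[g_\theta(P)\mid\widetilde P]\ge\tfrac12.$$

The two conditional means are independent under $Q$. By (10), the $\chi^2$ divergence after flipping bit $\alpha$ is at most $2(2\eta_\alpha)^2\min(1,t/s)W_t(g_\alpha)$. This bounds the Kullback–Leibler divergence. ∎

## Appendix D. The Penalty Appears at Finite Budgets

*Proof of Proposition 1(a).* Use the first family in Theorem 2 with $a\le b$, but do not reveal $\xi$. Fix a bit $i$, and put

$$z=\sqrt t\,\widetilde X,\qquad\beta=a\sqrt{t/m},\qquad S=\sqrt t\sum_{l\ne i}(\nu_\theta)_lz_l,$$

where the sum includes the north star coordinate. Let $Q$ be the average of the two laws of $z$ for $\theta_i=\pm1$. Their densities relative to $Q$ are $1\pm T$, where $T=\tanh(\beta z_i)\tanh S$. Under $Q$, the variables $z_i$ and $S$ are independent and symmetric.

Convexity of $\operatorname{artanh}$ on $[0,1)$ bounds the divergence for one experiment:

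$$
2\,\mathbb E_Q[T\operatorname{artanh}T]\le2\,\mathbb E_Q[\beta z_i\tanh(\beta z_i)]\;\mathbb E_Q\tanh^2S\le2\beta^2\,t(a^2+b^2).
$$

The last step uses $\mathbb E_Q[z_i\tanh(\beta z_i)]=\beta$ and (10). Hence $\sum_j\mathrm{KL}_{j,i}\le4tNa^2/(ms)$. Take $a^2=\min\{1/s,\ Dms/(32tN)\}$. Lemma 2 gives regret at least $ca^2$. ∎

*Proof of Proposition 1(b).* In Lemma 3, let $P=\zeta/\sqrt m$ with $\zeta$ uniform on $\{\pm1\}^m$. Let $g_\alpha=\prod_{i\in\alpha}\zeta_i$, where $\alpha$ ranges over the sets of $d$ proxies.

The conditional means of the $\zeta_i$ are independent and centered, so those of the $g_\alpha$ are orthogonal. By (10), $W_t(g_\alpha)\le\min(1,t/m)^d$. Comparison with the best linear predictor of each $\zeta_i$ gives $W_1(g_\alpha)\ge(m+1)^{-d}\ge m^{-d}/e$.

Use the common amplitude

$$\eta^2=\min\Big\{\frac D{64I_d},\ \frac1{32ms\binom md}\Big\}.$$

For uniformly random $\theta$, Hoeffding's inequality and a union bound over $\zeta$ give $\Pr(\theta\notin\Theta)\le2^{m+1}e^{-4m}\le\frac18$. Lemma 3 gives $\mathrm{KL}_{j,\alpha}\le8\eta^2I_d/D\le\frac18$ and weights $w_\alpha=c\eta^2m^{-d}$. Lemma 2 completes the proof. ∎
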